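# GENERIC IDENTIFIABILITY OF A QUADRATIC ABSORPTION COEFFICIENT FROM ONE FINAL STATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of $q$ in $\partial_tu-\Delta u+q^2u^2=0$, with zero Dirichlet data on a smooth bounded domain of $\mathbb R^m$, from the state at one time. Fix a nonzero, nonnegative initial state of class $C^{2+\beta}$ which vanishes on the boundary. We prove that, for all $q$ outside a meagre and Gaussian null set, the state at any positive time determines $q^2$ among all bounded coefficients. If $m\ge2$, the exceptional set has infinite codimension and the observation time is determined too. For a fixed time and generic $q$, we obtain weighted Lipschitz stability on bounded sets of nonnegative coefficients and a Hölder rate for Tikhonov regularization. An example in the unit ball of $\mathbb R^7$ shows that the exceptional set can be nonempty.

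## 1. Introduction

An output least-squares method can recover a parameter only if the output determines it. For parabolic equations observed at a single time, this is often harder to establish than convergence of the optimization method.

Yu [15] applied a quasi-Newton method in Hilbert space to the identification of $q$ in

$$\partial_tu-\Delta u+q^2u^2=0\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=g,\tag{1.1}$$

from $z=u|_{t=T}$. The method minimizes a Tikhonov functional. Whether $z$ determines $q^2$, so that a good fit must be near the true coefficient, is not addressed there.

We answer this question for generic $q$, assuming that $\partial\Omega$ is smooth and that $g\ge0$ is nonzero, of class $C^{2+\beta}$, and zero on $\partial\Omega$. Section 2 contains an abstract theorem on overdetermined analytic equations. In Section 3 we use it to prove our main result, Theorem 3.5: *for generic $q$ and every $T>0$, no bounded coefficient other than $q^2$ produces the same final state.* No smallness, monotonicity or closeness to $q^2$ is assumed. We then prove stability, and convergence of the regularized solutions, for fixed $T$ and generic $q$. In Section 4 we construct, for $m=7$, two smooth positive coefficients with the same final state.

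Earlier approaches to final overdetermination include the following:

1. maximum principle arguments, which give uniqueness of a linear potential under sign or monotonicity conditions, as in Rundell [12], Isakov [6], and Prilepko and Kostin [11];
2. analytic Fredholm theory, which gives *local* well-posedness for a linear potential at generic values of a parameter, as in Choulli and Yamamoto [2];
3. Carleman estimates, which use lateral Cauchy data as well, as in Klibanov [8];
4. reconstruction of two coefficients of a nonlinear equation from two observations, as in Kaltenbacher and Rundell [7];
5. counterexamples, as in Isakov [6] for a source term and Cristofol and Kawano [3] for a linear potential.

To our knowledge, none of these gives global uniqueness for (1.1), whose solutions decay.

Our proof uses the quadratic term twice. First, the difference of two coefficients with the same final state is a difference of time derivatives divided by $z^2$. Since $z^2$ vanishes to second order on $\partial\Omega$, boundedness of the coefficients imposes an extra boundary condition. Secondly, to show that this condition is not redundant, we test it at a nowhere Hölder continuous coefficient. There the nonlinearity turns one identity for the adjoint state into infinitely many moment identities. Analyticity carries the conclusion back to smooth coefficients.

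The Fredholm reformulation is classical [6, 11, 12]. Section 2 adapts the transversality method of Smale [14]; for its use with infinite codimension see Henry [5]. The study of endpoint singularities in Lemma 3.3 is related to work on the polynomial moment problem [10].

Finally, we note two limitations. The generic theorem does not decide whether an individually prescribed coefficient is identifiable. We also do not know whether exceptional coefficients exist when $m\le3$.

## 2. Overdetermined analytic equations in Banach spaces

In this section $Q$, $B$ and $Y$ are real separable Banach spaces.

**DEFINITION 2.1.** A set $N\subset Q$ has *codimension at least $c$* if it is covered by countably many sets, each of which is the projection to $Q$ of a $C^1$ submanifold of codimension $n+c$ in $Q\times\mathbb R^n$, for some $n\ge0$. It has *infinite codimension* if this holds for every positive integer $c$.

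**LEMMA 2.1.** *Let $N\subset Q$ have codimension at least one, and let $H$ be a separable Fréchet space continuously and densely embedded in $Q$. Then $N\cap H$ is meagre in $H$ and is null for every Gaussian measure of full support on $H$.*

PROOF. Locally, each of the manifolds is $\{\Phi=0\}$, where $\Phi'$ maps $E\times\mathbb R^n$ onto $\mathbb R^{n+1}$. Here $E$ is a finite-dimensional space which may be chosen inside any prescribed dense subspace of $Q$. Cover the manifold by countably many closed bounded sets lying in such charts.

The projection $A$ of one of these sets is closed. Its intersection with any translate of $E$ is Lebesgue null, because it lies in the projection of a $C^1$ manifold of dimension $\dim E-1$. Taking $E\subset H$ shows that $A\cap H$ is nowhere dense.

For a Gaussian measure $\mu$ of full support, take $E$ in its Cameron–Martin space, which is dense. Fubini's theorem gives $\int_E\mu((A\cap H)-e)\,de=0$. Quasi-invariance then gives $\mu(A\cap H)=0$. ∎

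**LEMMA 2.2.** *Let $M$ be a connected separable analytic Banach manifold. The zeros of an analytic map from $M$ to a Banach space, not identically zero, are covered by countably many connected analytic hypersurfaces of $M$.*

PROOF. After composition with a functional, we may assume that the map $f$ is scalar. Every zero has finite order. Hence, in a chart, it belongs to a hypersurface $\{Df=0,\ d(Df)\ne0\}$, where $D$ is a possibly empty product of directional derivatives. Countably many charts and directions suffice. ∎

Let $B_0\subset B$ be a closed subspace of codimension $\kappa\le\infty$, and let $0\le j<\kappa$ be an integer. Let $G$ map an open subset of $Q\times B\times\mathbb R^j$ to $Y$, and set

$$Z=\{(q,b,\tau):\ G(q,b,\tau)=0,\ b\in B_0\}.$$

We make three assumptions.

**H1** $G$ is analytic, and $\partial_bG:B\to Y$ is Fredholm of index zero at each point of $Z$.

**H2** There are a dense subspace $Q_0$ and a dense subset $Q_*$ of $Q$ with $Q_*+Q_0\subset Q_*$.

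**H3** At each point of $Z$ with $q\in Q_*$, the space $\partial_qG(Q)+\partial_bG(B_0)$ is dense in $Y$.

**THEOREM 2.3.** *Under **H1–H3**, the projection of $Z$ to $Q$ has codimension at least $\kappa-j$.*

PROOF. By separability it suffices to work near one point of $Z$. Let $r$ be the dimension of $\ker\partial_bG$ there. By Lyapunov–Schmidt reduction, all nearby zeros of $G$ lie on an analytic graph

$$b=b(q,y,\tau),\qquad(q,y,\tau)\in\mathcal O\subset Q\times\mathbb R^r\times\mathbb R^j,$$

where $\mathcal O$ is a ball and $\partial_yb$ is injective. Thus $Z$ corresponds to the zero set $Z'\subset\mathcal O$ of an analytic map into $Y\times B/B_0$.

We claim that a nonempty analytic submanifold $M$ of finite codimension $d$ in $\mathcal O$ can lie in $Z'$ only if

$$d\ge r+\kappa.\tag{2.1}$$

A tangent space of $M$ has a finite-dimensional complement in $Q_0\times\mathbb R^{r+j}$. By the implicit function theorem, every nearby point can be moved onto $M$ by an element of this complement. So **H2** provides a point of $M$ with $q\in Q_*$. We evaluate all derivatives at this point.

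Put $n_0=\dim(B_0\cap\ker\partial_bG)$. By **H1**, $\partial_bG(B_0)$ is closed and has codimension $n_0+\kappa$. By **H3**, the map

$$A:Q\to Y/\partial_bG(B_0)$$

induced by $\partial_qG$ has dense range. Hence $\ker A$ has codimension $n_0+\kappa$.

The tangent vectors to $M$ with zero $\tau$-component form a closed subspace of codimension at most $d$ in $Q\times\mathbb R^r$. The projection $\pi$ of this subspace to $Q$ is Fredholm of index at least $r-d$. Differentiating the conditions $G=0$ and $b\in B_0$ along $M$ gives

$$\dim\ker\pi\le n_0,\qquad\operatorname{ran}\pi\subset\ker A.$$

Thus $r-d\le n_0-(n_0+\kappa)$, which proves (2.1).

Let $c$ be an integer with $j<c\le\kappa$. Starting from $\mathcal O$, apply Lemma 2.2 repeatedly, as (2.1) permits. This covers $Z'$ by countably many submanifolds of codimension $r+c$ in $Q\times\mathbb R^{r+j}$. Its projection therefore has codimension at least $c-j$. ∎

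## 3. Identifiability of the nonlinear parabolic system

Write $u(t;a)$ for the solution of

$$u_t+Lu+au^2=0,\qquad u(0)=g,\tag{3.1}$$

where $L=-\Delta$ with Dirichlet conditions. Throughout this section we assume the following.

**A1.** $\Omega\subset\mathbb R^m$ is bounded, open and connected, with $C^\infty$ boundary.

**A2.** $g\in C^{2+\beta}(\bar\Omega)$ for some $\beta\in(0,1)$, $g|_{\partial\Omega}=0$, $g\ge0$ and $g\not\equiv0$.

Let $\omega>0$ be the first eigenfunction of $L$. It is comparable to the distance to $\partial\Omega$. With $C_0(\Omega)$ denoting the continuous functions which vanish on the boundary, set

$$
\begin{aligned}
Y&=\{\omega f:f\in C(\bar\Omega)\},&B&=\{f/\omega:f\in C(\bar\Omega)\},\\
Q&=\{f/\sqrt\omega:f\in C_0(\Omega)\},&B_0&=\{f/\omega:f\in C_0(\Omega)\}.
\end{aligned}
$$

Each space is normed by $\|f\|_\infty$. Squaring is analytic from $Q$ to $B_0$, and $C_c^\infty(\Omega)$ is dense in $Q$. Since $B/B_0\cong C(\partial\Omega)$,

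$$\kappa=2\quad\text{if }m=1,\qquad\kappa=\infty\quad\text{if }m\ge2.\tag{3.2}$$

Fix $r>2m$. Let $W$ be the domain of $L^\theta$ in $L^r(\Omega)$, with $\theta<1$ so close to one that $W\subset C^{1,1/2}(\bar\Omega)$. Division by $\omega$ maps $W$ boundedly into $C^{1/2}(\bar\Omega)$. The embedding $W\subset Y$ is compact and dense.

We use the following standard fact [4, Section 3.4]. If $f(t,v,\lambda)$ is analytic in time, in $v\in W$ and in a Banach space parameter $\lambda$, with values in $L^r$, then the solution of $v_t+Lv=f$ has an open domain of existence. After the initial time it is analytic, with values in $W$, jointly in $t$, $\lambda$ and the initial value.

**LEMMA 3.1.** *The set $\mathcal D$ of $(T,a)\in(0,\infty)\times B$ for which (3.1) has a solution in $C([0,T];W)$ is open and contains all pairs with $a\ge0$. On $\mathcal D$, the state $z=u(T;a)\in W$ is analytic and $z/\omega>0$ on $\bar\Omega$. Moreover,*

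$$F_T(a):=Lz=-u_t(T;a)-az^2\tag{3.3}$$

*is analytic with values in $Y$, and $F_T'(a):B\to Y$ is Fredholm of index zero.*

PROOF. The expression $au^2=(\omega a)(u/\omega)u$ is a continuous polynomial from $B\times W$ to $Y$. This gives openness and analyticity. The potential $au$ is bounded, so comparison with the heat equation and Hopf's lemma give $z/\omega>0$. If $a\ge0$, then $0\le u\le C\omega$. Thus $au^2$ stays bounded and the solution is global.

With $\dot u=\partial_au(\cdot;a)h$, we have

$$F_T'(a)h=-z^2h-\dot u_t(T)-2az\dot u(T).$$

The first term is an isomorphism from $B$ to $Y$. The others are compact, since they factor through $W$. ∎

The function $u_t$ solves a linear equation with bounded potential $2au$ and bounded initial value $\Delta g-ag^2$. Hence

$$\|u_t(t)\|_W\le Ct^{-\theta},\qquad0<t\le T.\tag{3.4}$$

If $u(T;a)=u(T';b)=z$, then (3.3) gives

$$(b-a)z^2=u_t(T;a)-u_t(T';b).\tag{3.5}$$

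Thus $b-a$ is locally Hölder continuous in $\Omega$. The same identity holds for $b\in L^\infty(\Omega)$, and shows that such a $b$ has a representative in $B_0$. It therefore suffices to consider competing coefficients in $B_0$.

We next introduce the adjoint state. Fix $(T,a)\in\mathcal D$, put $V=2au$, and let $U(t,s)$ be the evolution operator of $\partial_t+L+V$. For $\ell\in Y'$ and $t<T$, define $p(t)\in L^2(\Omega)$ by

$$\int_\Omega p(t)\varphi\,dx=\ell\big(LU(T,t)\varphi\big).\tag{3.6}$$

This is legitimate because parabolic smoothing makes $LU(T,t):L^2\to Y$ bounded. We have $p(s)=U(t,s)^*p(t)$ for $s<t<T$. Therefore

$$-p_t+Lp+Vp=0,\qquad p\in C([0,T);W),$$

and $p$ is analytic on $(0,T)$. The restriction of $\ell$ to $C_c(\Omega)$ is a Radon measure, which we also call $\ell$. Put $\psi=-\Delta\ell$ in the sense of distributions.

**LEMMA 3.2.** *Let $O\Subset\Omega$ be a ball, and suppose that $\ell(F_T'(a)h)=0$ for all $h\in C_c(O)$. Then $\psi$ is continuous in $O$, and $p$ extends continuously to $[0,T]\times O$ with $p(T)=\psi$. The functions*

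$$I_n=\int_0^Tpu^n\,dt,\qquad n\ge2,$$

*are locally Hölder continuous in $O$. They satisfy $I_2=0$ and*

$$\Delta I_n=-\psi z^n+(n+2)aI_{n+1}+R_n,\tag{3.7}$$

*where $R_n$ is locally Hölder continuous.*

PROOF. Let $w_f$ solve $w_t+Lw+Vw=f$ with $w(0)=0$. If $f$ is continuous, compactly supported in space, and $C^1$ in time near $T$, then

$$Lw_f(T)=f(T)-\partial_tw_f(T)-V(T)w_f(T)\in Y.$$

Thus $f\mapsto\ell(Lw_f(T))$ defines a distribution $P$ of finite order in time, with values in measures on $\Omega$. It equals $p$ for $t<T$ and vanishes for $t>T$. Since $F_T'(a)h=-Lw_{u^2h}(T)$, the hypothesis says

$$\int Pu^2\,dt=0\quad\text{in }O.\tag{3.8}$$

We work on a small open interval about $T$. There $V$ is smooth in time with values in $C(\bar\Omega)$. By (3.3), $u$ is smooth with values in $W^{2,s}(\Omega)$ for every finite $s$. Testing $P$ with $(\partial_t+L+V)\varphi$, for compactly supported smooth $\varphi$, gives

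$$(-\partial_t-\Delta+V)P=\delta_T\otimes\psi.\tag{3.9}$$

Equivalently, $\tilde P=P-\delta_T\otimes\ell$ satisfies

$$\Delta\tilde P=-\partial_tP+VP.\tag{3.10}$$

*Regularity in space.* Say that a distribution vanishing for $t>T$ is of class $E$ if one of its iterated time primitives, also vanishing for $t>T$, is continuous with values in $E$. This property is preserved by $\partial_t$. By Leibniz's rule, it is also preserved by multipliers of $E$ which depend smoothly on time.

If $\zeta(t)$ is a cutoff equal to one near $T$, then (3.8) reads

$$z^2\ell=-\int\zeta\tilde Pu^2\,dt-\int_0^T(1-\zeta)pu^2\,dt.\tag{3.11}$$

The last integral lies in every $W^{2,s}$, by the parabolic $L^s$ estimates [9].

Initially $P$ has values in measures. Elliptic regularity in (3.10) makes $\tilde P$ of class $L^s_{\rm loc}(O)$ for some $s>1$. By (3.11), $\ell\in L^s_{\rm loc}(O)$, so $P$ is of that class too. Whenever $P$ is of class $L^s_{\rm loc}$, the same two equations show that $\ell\in W^{2,s}_{\rm loc}$ and that $P$ is of class $W^{2,s}_{\rm loc}$. Iteration with the Sobolev embedding gives these conclusions for all finite $s$. In particular, $\psi\in L^s_{\rm loc}(O)$.

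*Regularity in time.* Take $\chi\in C_c^\infty(O)$ equal to one on a smaller ball $O'$. Using the heat semigroup of $\mathbb R^m$, set $p_0=e^{(T-t)\Delta}(\chi\psi)$ for $t<T$, and $p_0=0$ for $t>T$. Over $O'$, (3.9) gives

$$(-\partial_t-\Delta)(P-p_0)=-VP.$$

If the $k$th primitive of $P$ is locally in $L^s$, so is that of $VP$. Interior regularity for the heat operator puts the $k$th primitive of $P-p_0$ in $W^{2,1}_{s,\rm loc}$. For $k\ge1$, the $(k-1)$th primitive of $P$ is therefore locally in $L^s$. Descending to $k=0$, we find that $P$ is a function and that $P-p_0\in W^{2,1}_{s,\rm loc}$ for all finite $s$.

Consequently $P-p_0$ is continuous, vanishes at $T$, and is locally bounded in $C^{1,1/2}$. Also,

$$\|p_0(t)\|_{C^{1,1/2}}\le C(T-t)^{-3/4-m/(2s)}.$$

Taking $s>2m$ shows that $p\in L^1(0,T;C^{1,1/2}_{\rm loc}(O))$ and that $p(t)\to\psi$ in $L^s_{\rm loc}(O)$. The $I_n$ are thus locally Hölder continuous, and (3.8) gives $I_2=0$.

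*The identity.* Expand $\Delta(pu^n)$ using $\Delta p=-p_t+2aup$ and $\Delta u=u_t+au^2$. Integrate by parts in time up to $t<T$, and let $t\to T$. This gives (3.7), with

$$R_n=p(0)g^n+\int_0^T\Big(2npu^{n-1}u_t+2\nabla p\cdot\nabla(u^n)+n(n-1)pu^{n-2}|\nabla u|^2\Big)dt.$$

This function is locally Hölder continuous by (3.4) and the bound on $p$. The case $n=2$ now shows that $\psi$ is continuous. Hence $p_0$, and with it $p$, is continuous up to $t=T$. ∎

**LEMMA 3.3.** *For $i=1,2$, let $v_i,p_i\in C[0,T_i]$, with $v_i$ analytic on $(0,T_i]$ and $p_i$ analytic on $(0,T_i)$. Assume that $v_i(T_i)=z\ne v_i(0)$ and $v_i'(T_i)\ne0$. Suppose that the images of the signed measures $p_i\,dt$ under $v_i$ coincide. Then*

$$\frac{p_1(T_1)}{v_1'(T_1)}=\frac{p_2(T_2)}{v_2'(T_2)}.\tag{3.12}$$

*If, in addition, $p_2=0$ and $p_1(t)=O((T_1-t)^n)$ for every $n$, then $p_1=0$.*

PROOF. Integrate $\mathbf 1_{(z,z+\epsilon)}-\mathbf 1_{(z-\epsilon,z)}$ against the two image measures. Each $v_i$ takes the value $z$ finitely often. For small $\epsilon$, only neighbourhoods of these times contribute.

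Near an interior such time there is an analytic coordinate $s$ in which $v_i-z=\pm s^k$. Its contribution has the form

$$\pm\int_{|s|<\epsilon^{1/k}}\operatorname{sgn}(s^k)\sum_{j\ge0}c_js^j\,ds.$$

This is a convergent power series in $\epsilon^{1/k}$. It has no term linear in $\epsilon$, since $\operatorname{sgn}(s^k)s^{k-1}$ is odd. The endpoint $T_i$ contributes

$$-\epsilon\,p_i(T_i)/v_i'(T_i)+o(\epsilon).$$

A series in fractional powers with no linear term can equal $c\epsilon+o(\epsilon)$ only if $c=0$. This proves (3.12).

Under the additional assumptions, the contribution of $T_1$ vanishes to infinite order and equals a convergent series in a fractional power of $\epsilon$. It is therefore zero for small $\epsilon$. Differentiation gives $p_1=0$ near $T_1$, and analyticity finishes the proof. ∎

Let $Q_*$ consist of the $q\in Q$ which are not Hölder continuous, of any positive exponent, on any ball. It contains $\epsilon q_*+C_c^\infty(\Omega)$ for every $\epsilon\ne0$ and every bounded continuous nowhere Hölder function $q_*$. Thus **H2** holds with $Q_0=C_c^\infty(\Omega)$.

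**LEMMA 3.4.** *Let $q\in Q_*$, $a=q^2$, $b\in B_0$ and $b\ne a$. Suppose that $u(T;a)=u(T';b)=z$. If $\ell\in Y'$ satisfies*

$$\ell\big(F_T'(a)(qh)\big)=0=\ell\big(F_{T'}'(b)h\big)\qquad\text{for all }h\in C_c(\Omega),$$

*then $\ell=0$.*

PROOF. Use a tilde for the quantities associated with $(T',b)$. Choose a ball $O\Subset\Omega$ on which $q\ne0$ and $a\ne b$. Then $a$ is nowhere Hölder continuous in $O$. Lemma 3.2 applies to both coefficients, with the same $\psi$.

We cannot have $z=g$ on a ball in $O$, for then $a=(\Delta g-u_t(T))/z^2$ would be Hölder continuous there. Nor can $u_t(T)$ vanish on such a ball. If it did, the equations

$$\partial_t^{n+1}u=\Delta\partial_t^nu-a\,\partial_t^n(u^2)$$

would make all time derivatives vanish there at $T$, and analyticity would give $z=g$. The same applies to $\tilde u_t(T')$. After shrinking $O$, we may assume that $z-g$, $u_t(T)$ and $\tilde u_t(T')$ have no zeros in $O$.

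We have $I_2=\tilde I_2=0$. Suppose that $I_n=\tilde I_n$. Subtracting the two identities (3.7) gives

$$(n+2)\,a\,(I_{n+1}-\tilde I_{n+1})=(n+2)(b-a)\tilde I_{n+1}+\tilde R_n-R_n.$$

The right side is locally Hölder continuous, by (3.5). If $I_{n+1}-\tilde I_{n+1}$ were nonzero at a point, $a$ would be Hölder continuous near that point. Hence $I_n=\tilde I_n$ in $O$ for all $n\ge2$.

Fix $x\in O$. The images of $p(t,x)\,dt$ under $u(\cdot,x)$ and of $\tilde p(t,x)\,dt$ under $\tilde u(\cdot,x)$ have compact support and no atom at zero. Their moments of order at least two agree, so the measures agree. Lemma 3.3 gives

$$\frac{\psi(x)}{u_t(T,x)}=\frac{\psi(x)}{\tilde u_t(T',x)}.$$

The denominators differ by (3.5). Thus $\psi=0$ in $O$.

Now the same induction, applied to (3.7) for $a$ alone, gives $I_n=0$ for all $n\ge2$. Since $p$ is locally bounded and $p(T)=0$ in $O$, comparison on a small ball about $x$ gives $|p(t,x)|\le Ce^{-c/(T-t)}$. The second part of Lemma 3.3 shows that $p=0$ on $(0,T)\times O$.

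A solution of the heat equation with bounded potential which vanishes on an open cylinder vanishes throughout the connected spatial domain at the same times [13]. Therefore $p=0$ on $(0,T)\times\Omega$.

It remains to deduce that $\ell=0$ on all of $Y$. Let $\varphi$ be smooth, with $\varphi=L\varphi=0$ on $\partial\Omega$, and put $w=U(\cdot,s)\varphi$. Then

$$Lw(T)=U(T,s)\big(L\varphi+V(s)\varphi\big)+\int_s^TU(T,t)V_t(t)w(t)\,dt-V(T)w(T).$$

By comparison with $\omega$, the operators $U(T,s)$ are uniformly bounded on $Y$. As $s\uparrow T$ they converge strongly to the identity on $W$, hence on $Y$. So $Lw(T)\to L\varphi$ in $Y$, and (3.6) gives $\ell(L\varphi)=0$. The functions $L\varphi$ are all the smooth functions vanishing on $\partial\Omega$, and these are dense in $Y$. ∎

Let $N(T,T')$ be the set of $q\in Q$ for which

$$u(T';b)=u(T;q^2)\quad\text{for some }b\in B_0\cup L^\infty(\Omega),\ b\ne q^2.$$

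The coefficient $b$ may have either sign, provided its solution exists up to time $T'$.

**THEOREM 3.5.** *Let **A1** and **A2** hold.*

*(i) If $m=1$, each $N(T,T)$ has codimension at least two in $Q$, and $\bigcup_{T>0}N(T,T)$ has codimension at least one.*

*(ii) If $m\ge2$, then $\bigcup_{T,T'>0}N(T,T')$ has infinite codimension in $Q$.*

*Consequently, let $H$ be a separable Fréchet space which contains $C_c^\infty(\Omega)$ and is continuously embedded in $C(\bar\Omega)$. There is a meagre subset of $H$, null for every Gaussian measure of full support, outside which $q$ has the following property. For every $T>0$ and every $b\in L^\infty(\Omega)$,*

$$u(T;b)=u(T;q^2)\quad\Longrightarrow\quad b=q^2.$$

*If $m\ge2$, then even $u(T';b)=u(T;q^2)$, with $T,T'>0$, implies $b=q^2$ and $T'=T$.*

PROOF. Apply Theorem 2.3 to $G=F_T(q^2)-F_{T'}(b)$ on the open set where $(T',b)\in\mathcal D$ and $b\ne q^2$. Let $(T,T')$ be fixed, range over the diagonal, or range over the quadrant. These cases have $j=0,1,2$, respectively.

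Lemma 3.1 gives **H1**, and **H2** was checked above. Lemma 3.4 and the Hahn–Banach theorem give **H3**. Statements (i) and (ii) follow from (3.2), and the assertion about $H$ follows from Lemma 2.1. Finally, $\|u(t;q^2)\|_{L^2}$ is strictly decreasing, so $b=q^2$ forces $T'=T$. ∎

One may take $H=C^\infty(\bar\Omega)$, or $H=H^l(\Omega)$ with $l>m/2$. The setting of the computation in [15], namely $H=H_0^1(0,1)$ and $g=\sin^2\pi x$, is also covered.

We turn to stability and to the regularized functional

$$J(\hat q)=\tfrac12\|u(T;\hat q^2)-z^\delta\|_{L^2}^2+\tfrac\alpha2\|\hat q\|_H^2.$$

The choice $\alpha=\delta^2$ below follows Cheng and Yamamoto [1].

**THEOREM 3.6.** *Let **A1** and **A2** hold, and fix $T>0$. For all $q$ outside a subset of $Q$ of codimension at least one, the following statements hold.*

*(i) For every $R>0$ there is $C=C(q,R)$ such that all $b\in C(\Omega)$ with $0\le b\le R$ satisfy*

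$$\|\omega(b-q^2)\|_\infty\le C\big\|\omega^{-1}\Delta\big(u(T;b)-u(T;q^2)\big)\big\|_\infty.\tag{3.13}$$

*(ii) Suppose that $q\in H$, where $H$ is a Hilbert space continuously embedded in $C^\gamma(\bar\Omega)$, $0<\gamma\le1/2$. Let $\|z^\delta-u(T;q^2)\|_{L^2}\le\delta$ and $\alpha=\delta^2>0$. Every $q_\delta\in H$ with $J(q_\delta)\le J(q)$, and in particular every minimizer, satisfies*

$$\|q_\delta^2-q^2\|_\infty\le C\delta^\sigma.$$

*Here $\sigma>0$ depends only on $m$ and $\gamma$, and $C$ is independent of $\delta$, $z^\delta$ and $q_\delta$.*

PROOF. We first show that $F_T'(q^2)$ is injective on $B_0$ outside a set of codimension at least one. Locally in $a\in B_0$, Lyapunov–Schmidt reduction gives an analytic family of injections $E(a):\mathbb R^n\to B$ whose ranges contain $\ker F_T'(a)$. Put

$$A(a)y=\big(F_T'(a)E(a)y,\ [E(a)y]\big)\in Y\times B/B_0.$$

Injectivity on $B_0$ is equivalent to $\operatorname{rank}A(a)=n$. Ranks are detected by analytic minors, formed by composing $A(a)$ with functionals.

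Make this reduction in a ball about $a=0$, and let $k$ be the largest rank there. The nonnegative functions form a convex cone spanning $B_0$, so a nonzero analytic minor cannot vanish at all of them near zero. Thus $A(q^2)$ has rank $k$ on a nonempty open subset of $Q$. By Theorem 3.5, this subset contains some $q\notin N(T,T)$.

If $k<n$, constancy of the rank near $q^2$ gives a nonvanishing analytic vector field with values in $B_0\cap\ker F_T'(a)$. The map $F_T$ is constant on its integral curve through $q^2$, a contradiction. So injectivity holds for some $q$.

The set of $q$ where injectivity fails is locally a common zero set of analytic functions. Its interior is open and closed in $Q$, and is therefore empty. Lemma 2.2 shows that it has codimension at least one. Exclude this set and $N(T,T)$.

Suppose that (3.13) fails along a sequence $b_k$, with constants tending to infinity. Then $F_T(b_k)\to F_T(q^2)$ in $Y$, and so $z_k=u(T;b_k)\to z$ in $C^1(\bar\Omega)$. The bound (3.4) is uniform for $0\le b_k\le R$. Hence a subsequence of $u_t(T;b_k)$ converges in $Y$, and along it

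$$b_k=-\big(F_T(b_k)+u_t(T;b_k)\big)/z_k^2$$

converges in $B$. Its limit is a nonnegative element of $B_0$ with final state $z$, and thus equals $q^2$. But $F_T'(q^2)$ is injective with closed range on $B_0$, so it is bounded below there. This gives (3.13) near $q^2$, a contradiction.

For (ii), the inequality $J(q_\delta)\le J(q)$ gives $\|q_\delta\|_H\le C$ and $\|e\|_{L^2}\le C\delta$, where $e=u(T;q_\delta^2)-u(T;q^2)$. By (3.3) and (3.4), $f=\Delta e/\omega$ is bounded in $C^\gamma(\bar\Omega)$.

If $\eta=\|f\|_\infty>0$, there is a ball of radius $\rho=c\eta^{1/\gamma}$, at distance at least $\rho$ from $\partial\Omega$, on which $f$ has one sign and $|f|\ge\eta/2$. Testing $\Delta e$ with a bump on this ball gives

$$\eta\rho^{m+1}\le C\rho^{m/2-2}\|e\|_{L^2}.$$

So $\eta$ is bounded by a constant times a positive power of $\delta$. Apply (3.13), followed by the inequality $\|h\|_\infty\le C\|\omega h\|_\infty^{\gamma/(1+\gamma)}$, which holds on bounded subsets of $C^\gamma(\bar\Omega)$. ∎

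## 4. An example of nonuniqueness

In this section $\Omega$ is the unit ball of $\mathbb R^7$, and all functions are radial. Let $\lambda_j$ and $\phi_j$ be the radial eigenvalues and orthonormal eigenfunctions of $L$. Fix a smooth function $\omega_0$ equal to $\omega$ near the boundary and to zero near the origin. Set

$$Y_k=\mathbb R\omega_0\oplus\omega^2C^k(\bar\Omega)\subset\omega C^k(\bar\Omega).$$

The $C^{k+2}$ functions vanishing on $\partial\Omega$ embed continuously in $Y_k$.

**LEMMA 4.1.** *For $a\in C^k(\bar\Omega)$, $g\in W$ and $t>0$ in the domain of existence, $u$ and $u_t$ depend smoothly on $(t,a,g)$ with values in $Y_{k+1}$. The same holds for $Lu$ with values in $Y_k$.*

PROOF. We claim that $L^{-1}:\omega C^j\to Y_{j+1}$ is bounded. In the interior this is elliptic regularity. Near the boundary put $y=1-|x|$, and subtract a multiple of $\omega$ from the solution $v$ to make its Cauchy data zero. Integrating the radial equation twice gives $v'=y^2f_1$ and $v=y^3f_2$, with $f_1,f_2\in C^j$. Hence $(v/y^2)'=f_1-2f_2\in C^j$, which proves the claim.

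The solution $u$ is smooth with values in $\omega C^0$. If it is smooth with values in $\omega C^j$, where $j\le k$, so is $Lu=-u_t-au^2$. Then $u$ is smooth with values in $Y_{j+1}$. Induction and one more use of the equation prove the lemma. ∎

For $T>0$, define

$$\chi(\lambda)=\frac{\lambda-2\lambda_1}{e^{(\lambda-2\lambda_1)T}-1},\qquad G_i=\sum_j\lambda_j^i\chi(\lambda_j)\phi_j(0)\phi_j,\qquad c_i=G_i(0).$$

Since $\chi>0$ on $\mathbb R$, we have $c_0c_2>c_1^2$. Put $\bar\lambda=c_1/c_0$, and let $D(T)$ be the radial derivative of $G_1-\bar\lambda G_0$ at the boundary.

**LEMMA 4.2.** *The function $D$ takes both signs.*

PROOF. The regular radial solution of $-\Delta v=\lambda v$ with $v(0)=1$ has boundary value $\Phi(\lambda)$, where

$$\Phi(k^2)=15k^{-5}\big((3-k^2)\sin k-3k\cos k\big).$$

Green's formula gives $\phi_j(0)\phi_j'(1)=1/(|\partial\Omega|\Phi'(\lambda_j))$. Thus $|\partial\Omega|D(T)$ is the sum of the residues at the $\lambda_j$ of

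$$(\lambda-\bar\lambda)\chi(\lambda)/\Phi(\lambda).$$

The remaining poles are $\zeta_n=2\lambda_1+2\pi in/T$, $n\ne0$.

Integrate over rectangles with vertical sides $\operatorname{Re}\lambda=\pm\pi^2(N+\frac12)^2$, and with horizontal sides at odd multiples of $\pi/T$ nearest to $\pm N^2$. On the right side, $\chi$ is exponentially small and $1/\Phi$ is polynomially bounded. On the other sides, $\chi$ is polynomially bounded and $1/\Phi=O(e^{-cN})$. Letting $N\to\infty$ gives

$$|\partial\Omega|D(T)=-2\operatorname{Re}\sum_{n\ge1}\frac{2\pi in}{T^2}\,\frac{\zeta_n-\bar\lambda}{\Phi(\zeta_n)}.$$

As $T\to0$, uniformly in $n\ge1$,

$$k_n:=\sqrt{\zeta_n}=(1+i)\sqrt{\pi n/T}+o(1),\qquad\Phi(\zeta_n)\sim-\tfrac{15i}{2}k_n^{-3}e^{-ik_n}.$$

Also $|\zeta_n-\bar\lambda|\le n|\zeta_1-\bar\lambda|$. Hence the sum equals its first term times $1+o(1)$. Since $\arg(\zeta_1-\bar\lambda)\in(0,\pi)$, a continuous argument of that term is $\sqrt{\pi/T}+O(1)$. So $D$ changes sign infinitely often as $T\to0$. ∎

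**THEOREM 4.3.** *On the unit ball of $\mathbb R^7$ there are $T>0$, a smooth initial state $g$ satisfying **A2** and positive in $\Omega$, and distinct strictly positive $q_1,q_2\in C^\infty(\bar\Omega)$, such that $u(T;q_1^2)=u(T;q_2^2)$. The function $q_1$ may be taken constant.*

PROOF. Choose $T_1<T_2$ with $D(T_1)D(T_2)<0$. Let $(\mu,T)$ range over a rectangle $[\mu_1,\mu_2]\times[T_1,T_2]$, with $0<\mu_1<\mu_2$ to be chosen. All limits below are uniform on this rectangle.

Let $E(t,x)$ be the Dirichlet heat kernel with pole at the origin, and take

$$g=\omega+\sqrt{\mu\epsilon}\,E(\epsilon^2,\cdot).$$

For $a=0$ the solution is $u=u^0+v$, where $u^0(s)=e^{-\lambda_1s}\omega$ and $v(s)=\sqrt{\mu\epsilon}\,E(s+\epsilon^2,\cdot)$. Introduce the injective operator

$$\Lambda=e^{2\lambda_1T}\big(L-2\lambda_1+\chi(L)\big),$$

whose symbol is $e^{\lambda T}\chi(\lambda)$. By Lemma 4.1, $a\mapsto\Lambda u(T;a)$ is smooth from a neighbourhood of zero in $C^4$ to $Y_4$. Its derivative at zero is $-K_\epsilon$, where

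$$K_\epsilon h=\Lambda\int_0^Te^{-(T-s)L}\big(hu(s)^2\big)\,ds.$$

*The limit $\epsilon\to0$.* The term $(u^0)^2$ contributes exactly $\omega^2h$. Put $t_0=T_1/2$. The remaining contribution from $[t_0,T]$ tends to zero in operator norm, by Lemma 4.1 applied with the initial states $u(t_0)\to u^0(t_0)$.

For $s\le t_0$, the operator $\Lambda e^{-(T-s)L}$ has the smooth $Y_4$-valued kernel

$$\Gamma(s,y)=\sum_je^{s\lambda_j}\chi(\lambda_j)\phi_j(y)\phi_j.$$

The cross term $2u^0v$ has $L^1$ norm $O(\sqrt\epsilon)$, so its contribution also tends to zero.

Let $M$ be the mass of $v^2\,dy\,ds$ on $[0,t_0]\times\Omega$. Use bars and covariances for the normalized measure. With $\xi=|y|^2/14$, Taylor's formula gives

$$\Gamma=G_0+(s-\xi)G_1+O\big((s+\xi)^2\big),\qquad h=h(0)+\xi\Delta h(0)+O\big(\xi^2\|h\|_{C^4}\big).\tag{4.1}$$

The kernel $E$ is bounded by the free Gaussian and converges to it under parabolic rescaling at the origin. Therefore $M\sim c\mu\epsilon^{-4}$ with $c>0$, and

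$$M\,\overline{(s+\xi)^3}\le C\epsilon\int_0^{t_0+\epsilon^2}t^{3-7/2}\,dt=O(\epsilon).\tag{4.2}$$

By dominated convergence, the moments of order at most two of $\vartheta=1+s/\epsilon^2$ and $\xi'=\xi/\epsilon^2$ converge to those for the free Gaussian. In that limit $\vartheta$ has density $\frac52\vartheta^{-7/2}$ on $[1,\infty)$. Given $\vartheta$, the variable $\xi'$ has mean $\vartheta/2$ and variance $\vartheta^2/14$. Thus

$$\operatorname{Cov}(\vartheta-\xi',\xi')\longrightarrow\frac14\cdot\frac{20}9-\frac5{14}=\frac{25}{126}>0.\tag{4.3}$$

This is where the dimension is used. By (4.2) and Hölder's inequality, the remainders in (4.1) contribute $O(\epsilon)\|h\|_{C^4}$ to $M\operatorname{Cov}(\Gamma,h)$. It follows that, in operator norm,

$$K_\epsilon h-M\bar h\,\bar\Gamma\longrightarrow\omega^2h+c_*\mu\,\Delta h(0)\,G_1,\qquad\bar h\longrightarrow h(0),\tag{4.4}$$

where $c_*>0$ is an absolute constant. Moreover, $\bar\Gamma\to G_0$.

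*An augmented linear problem.* Consider the operator from $C^4\times\mathbb R^3$ to $Y_4\times\mathbb R^2$ given by

$$(h,\tau,\alpha_1,\alpha_2)\mapsto\big(K_\epsilon h+(\tau-M\bar h)\bar\Gamma+\alpha_1G_1+\alpha_2\omega_0,\ \bar h-\tau/M,\ \Delta h(0)\big).\tag{4.5}$$

By (4.4), it converges in norm to

$$\big(\omega^2h+\alpha_2\omega_0+\tau G_0+(\alpha_1+c_*\mu\Delta h(0))G_1,\ h(0),\ \Delta h(0)\big).$$

This limit is Fredholm of index zero. For an element of its kernel, evaluating the first component and its Laplacian at the origin gives

$$\tau c_0+\alpha_1c_1=\tau c_1+\alpha_1c_2=0.$$

Since $c_0c_2>c_1^2$, the kernel is trivial and the limit is invertible. Its solution for the right side $(0,0,1)$ has

$$\alpha_1=\nu(T)-c_*\mu,\qquad\alpha_2=-\frac{\nu(T)D(T)}{\omega'(1)},\qquad\nu(T):=\frac{\omega(0)^2}{c_2-c_1^2/c_0}>0.$$

Choose $c_*\mu_1<\min\nu$ and $c_*\mu_2>\max\nu$, the extrema being taken over $[T_1,T_2]$. Then $\alpha_1$ has strictly opposite signs on the sides $\mu=\mu_1,\mu_2$, and $\alpha_2$ has strictly opposite signs on the sides $T=T_1,T_2$.

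Fix $\epsilon$ so small that (4.5) is invertible and these signs persist. Eliminating $\tau=M\bar h$, we obtain an invertible linear system

$$K_\epsilon h+\alpha_1G_1+\alpha_2\omega_0=0,\qquad\Delta h(0)=1,\tag{4.6}$$

whose solution has the same sign properties.

*The nonlinear problem.* As $\eta\downarrow0$, the maps

$$h\mapsto\eta^{-2}\Lambda\big(u(T;\eta)-u(T;\eta+\eta^2h)\big)$$

converge to $K_\epsilon$ in $C^1$ on bounded subsets of $C^4$. Replace $K_\epsilon h$ in (4.6) by this expression. For small $\eta$, the contraction principle gives a solution $(h,\alpha_1,\alpha_2)$ which is continuous in $(\mu,T)$ and uniformly close to the solution of (4.6).

By the Poincaré–Miranda theorem, $\alpha_1=\alpha_2=0$ at some point of the rectangle. At that point $a=\eta$ and $b=\eta+\eta^2h$ have the same final state. Both are positive for small $\eta$, and they differ because $\Delta h(0)=1$.

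Finally, if $b\in C^k(\bar\Omega)$, then (3.5) and Lemma 4.1 give $(b-a)z^2\in Y_{k+1}$. Its $\omega_0$-component is zero because it is $O(\omega^2)$. Since $z/\omega$ is positive and belongs to $C^{k+1}(\bar\Omega)$, we obtain $b\in C^{k+1}(\bar\Omega)$. Thus $b$ is smooth, and we take $q_1=\sqrt a$ and $q_2=\sqrt b$. ∎
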